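# Regular Polygons Are the Best Convex Hypotheses for Long-Horizon Hellinger Prediction in the Planar Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive hypothesis identification (PHI) summarizes $n$ observations by the parameter set that best predicts $m$ further ones. We ask which convex set it selects for a Gaussian mean, with flat prior and Hellinger loss. The problem is rotation invariant, and its limit $m=\infty$ is solved by a ball. We show that for finite $m$ and dimension at least two, no strictly convex set is even locally best. In the plane we identify the optimum for all sufficiently large $m/n$: it is exactly a regular polygon, centered at the sample mean. Up to a bounded error, its number of sides is an explicit constant times $(m/n)^{1/4}$.

**Contents**

1. Introduction
2. Preliminaries
3. Exact Properties of Best Hypotheses
4. PHI for Long Batches
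5. Local Approximation of the Loss
6. The Regular Polygon
7. Discussion

## 1 Introduction

Suppose that a sample $D$ of size $n$ is to be summarized by a set $\Theta$ of parameters. Hutter's PHI principle [Hut08] judges $\Theta$ by its predictions. The likelihood of $m$ future observations $\boldsymbol x$ is averaged over the prior restricted to $\Theta$. The result $p(\boldsymbol x|\Theta)$ is then compared with the Bayesian prediction or with the unknown true distribution.

Convex sets and ellipsoids are among the hypothesis classes proposed in [Hut08]. For a Gaussian posterior, the $m\to\infty$ form of the Hellinger criterion is shown there to select an ellipsoid. This leaves a natural question: *which convex set is best when $m$ is finite?* Some constraint on the shape is needed, since uniform distributions on finely divided sets can approximate any distribution weakly.

**Definition 1 (Best convex hypothesis).** Let the observations be i.i.d. $N(\theta,I_d)$, with flat prior on $\theta\in\mathbb R^d$. Let $\mathcal H$ be the class of convex bodies, i.e. compact convex sets with non-empty interior. The two Hellinger losses of [Hut08] are

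$$\mathrm{Loss}(\Theta)=\int\Big(\sqrt{p(\boldsymbol x|\Theta)}-\sqrt{p(\boldsymbol x|D)}\Big)^2d\boldsymbol x,$$

$$\widetilde{\mathrm{Loss}}(\Theta)=\iint\Big(\sqrt{p(\boldsymbol x|\Theta)}-\sqrt{p(\boldsymbol x|\theta)}\Big)^2p(\theta|D)\,d\boldsymbol x\,d\theta .$$

Fix either loss. A hypothesis is *best* if it minimizes the loss over $\mathcal H$. It is *locally best* if it minimizes the loss over a neighborhood of itself in the Hausdorff metric.

All results below refer to this setting and hold for both losses. The posterior is spherical, so the obvious guess is a ball. The guess is wrong.

**Theorem 2 (Round hypotheses are never best).** *Let $d\ge2$ and $m,n\ge1$. The boundary of every locally best convex hypothesis contains a line segment. In particular, every ellipsoid is beaten by convex bodies arbitrarily close to it.*

**Theorem 3 (Segments are dense for large $m/n$).** *Let $d\ge2$, and let $m/n$ exceed a constant depending only on $d$. Then best convex hypotheses exist. For each of them, every non-empty relatively open part of the boundary contains a line segment.*

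The main result determines the optimum in the plane. Let $\Phi$ be the standard normal distribution function, and let $R\approx1.585$ be the positive root of $e^{R^2/2}=1+R^2$. Put

$$\chi(t):=\sqrt{\Phi(-t)}-1_{\{t<0\}},\qquad a:=\int_{\mathbb R}\chi\approx0.704,\qquad \kappa:=2\pi\sqrt{\frac{R^3}{30a}}\approx2.73 .$$

**Theorem 4 (PHI selects a regular polygon).** *Let $d=2$, and let $m/n$ exceed an absolute constant. Then every best convex hypothesis is a regular polygon centered at the sample mean, with the following size.*

| Criterion | Number of sides | Circumradius |
|---|---|---|
| $\mathrm{Loss}$ | $\kappa\,(2m/n)^{1/4}+O(1)$ | $R\sqrt{2/n}+O(m^{-1/2})$ |
| $\widetilde{\mathrm{Loss}}$ | $\kappa\,(m/n)^{1/4}+O(1)$ | $R/\sqrt n+O(m^{-1/2})$ |

The polygon is exactly regular at finite $m$, and its orientation is arbitrary. As $m\to\infty$, the second row recovers the disc of radius $1.121\sqrt{2/n}$ found in [Hut08, Sec. 5]. For any other known covariance matrix, the statements hold after a linear change of variables.

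**The main idea.** Sampling noise blurs the boundary of $\Theta$. The Hellinger affinity is concave in the predicted density, so it gains from the blur, and to first order the gain is proportional to the perimeter. PHI therefore prefers a long boundary that stays close to a posterior contour. Convexity limits how the boundary can oscillate, and the best compromise consists of straight sides of equal length.

**Related work.** Approximation of Gaussian mixtures has been studied under a bound on the number of components [MWY24] or on their location [PW14]. In both cases the mixing weights are free, whereas here the set determines them.

The closest mathematical work is on shape optimization under a convexity constraint. Rotational symmetry is broken in Newton's problem of least resistance [BFK96], and regular polygons appear in a restricted version of it [LP01]. General criteria for polygonal optima are given in [LN09, LNP12], and the tradeoff between area and perimeter in an annulus is solved in [BH12]. These criteria rest on concavity in the derivative of the boundary function. The PHI loss contains no such derivative, and a perimeter term appears only in the limit.

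Three techniques are borrowed. The perturbation in Lemma 9 comes from [LP01, LN09]. The split into area, side and corner terms in Lemma 12 is familiar from the heat content of polygons [BS90]. Passing from an energy bound to exact periodicity by convexity is in the spirit of [Mül93]. All the statements we need are proved below.

**Contents.** Section 2 reduces both losses to one functional. Section 3 proves Theorem 2. Section 4 proves Theorem 3 and shows that the planar optimum is a polygon. Section 5 expands the loss of a polygon, and Section 6 completes the proof of Theorem 4. Section 7 lists what remains open.

## 2 Preliminaries

**One functional for both losses.** Place the origin at the sample mean, so that the posterior is $N(0,I/n)$. The mean $y\sim N(\theta,I/m)$ of the future observations is sufficient. Each loss therefore equals $2-2\int\sqrt{p(y|\Theta)}\,k(y)\,dy$, where

$$k(y)=\sqrt{p(y|D)}\qquad\text{or}\qquad k(y)=\int\sqrt{p(y|\theta)}\,p(\theta|D)\,d\theta .$$

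In both cases $k(y)\propto e^{-|y|^2/2L^2}$, with $L^2=\frac2n+\frac2m$ for $\mathrm{Loss}$ and $L^2=\frac1n+\frac2m$ for $\widetilde{\mathrm{Loss}}$.

Put $K=\Theta/L$ and $\sigma=1/(L\sqrt m)$. Then

$$\sigma^2=\frac n{2m+2n}\quad\text{or}\quad\sigma^2=\frac n{m+2n},\qquad\text{so that always }\sigma^2<\tfrac12. \tag{1}$$

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$, let $g(y)=e^{-|y|^2/2}$, and let $|K|$ denote volume. Minimizing either loss amounts to maximizing

$$A(K):=\frac{F(K)}{\sqrt{|K|}},\qquad F(K):=\int g\sqrt{u_K},\qquad u_K:=1_K*\varphi_\sigma. \tag{2}$$

**Lemma 5 (Variation of the loss).** *Let $K$ be a (local) maximizer of $A$. Put $u=u_K$ and*

$$\lambda:=\frac{F(K)}{2|K|},\qquad G(Q):=F(Q)-\lambda|Q|,\qquad \psi:=\varphi_\sigma*\frac g{2\sqrt u}-\lambda .$$

*Then $K$ is a (local) maximizer of $G$, the function $\psi$ is smooth, and*

$$G(Q)-G(K)=\int(1_Q-1_K)\,\psi-\int g\,\frac{(\sqrt{u_Q}-\sqrt u)^2}{2\sqrt u}. \tag{3}$$

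*For fixed $K$ and $\sigma$, and for $Q$ in a bounded region, the last integral is $O(|Q\triangle K|^2)$.*

*Proof.* If $A(Q)\le A(K)$, then

$$F(Q)\le F(K)\sqrt{|Q|/|K|}\le F(K)+\lambda(|Q|-|K|).$$

Formula (3) follows from $\sqrt b-\sqrt u=\frac{b-u}{2\sqrt u}-\frac{(\sqrt b-\sqrt u)^2}{2\sqrt u}$ with $b=u_Q$.

For $x$ in a bounded region, $\varphi_\sigma(y-x)$ and each of its derivatives are bounded by $Ce^{C|y|}u(y)$. Hence $|u_Q-u|\le Ce^{C|y|}u\,|Q\triangle K|$, which gives the last claim. The same bound justifies differentiation under the integral sign, here and below. ∎

**Pentagon example.** For $n\gg m$, [Hut08, Sec. 6] proposes to fit the posterior moments one after another. Already this procedure prefers polygons to the disc.

For $N\ge5$, the moments of a regular $N$-gon up to order four are rotation invariant. After scaling, the $N$-gon therefore matches the Gaussian up to order three, as does the disc. With $t=\tan(\pi/N)$, integration over one of the $N$ triangles gives the kurtosis

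$$2+\frac{8t^4}{5(3+t^2)^2}$$

in every direction. The disc has kurtosis $2$ and the pentagon about $2.036$, which is closer to the Gaussian value $3$. ♦

## 3 Exact Properties of Best Hypotheses

In this section $d\ge2$ and $\sigma^2<\frac12$ are arbitrary, and $K$ is a local maximizer of $A$. Outer unit normals are denoted by $\nu$. We show that $\psi$ increases across $\partial K$ on average, but cannot do so where $\partial K$ is strictly convex.

**Lemma 6 (Flux identity).** *With $f=\sqrt u$,*

$$(1-2\sigma^2)\int_{\partial K}\partial_\nu\psi=\int g\,\frac{|\nabla f+yf|^2}{f}\,dy>0 .$$

*Proof.* Put $I=\int_{\partial K}\partial_\nu\psi=\int_K\Delta\psi$ and $B=\int g\,y\cdot\nabla f$. Since $\nabla g=-yg$, integration by parts gives

$$I=\int g\,\frac{\Delta u}{2f}=B+\int g\,\frac{|\nabla f|^2}f,\qquad \int gf|y|^2=d\,F(K)+B .$$

Expanding the square, the integral in the lemma equals $I+2B+d\,F(K)$.

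For a standard normal vector $\xi$ we have $u_{tK}(y)=\mathrm P[(y+\sigma\xi)/t\in K]$. The derivative at $t=1$ is $-y\cdot\nabla u-\sigma^2\Delta u$. Stationarity of $A(tK)$ at $t=1$ therefore reads

$$-B-\sigma^2I=\tfrac d2F(K).$$

Substituting this proves the identity.

If the integral vanished, $u$ would be a multiple of $e^{-|y|^2}$. This is impossible, because $\ln u(y)\sim-|y|^2/2\sigma^2$ at infinity and $2\sigma^2<1$. ∎

**Lemma 7 (Strictly convex parts).** *Let $U\subseteq\partial K$ be relatively open and contain no segment. Then $\psi(x)=0$ and $\partial_\nu\psi(x)\le0$ for every $x\in U$ and every outer normal $\nu$ at $x$.*

*Proof.* Every supporting hyperplane through $x$ meets $K$ only in $x$. Hence the caps

$$C_h=\{z\in K:(x-z)\cdot\nu\le h\}$$

shrink to $x$ as $h\downarrow0$. So do the sets $\mathrm{conv}(K\cup\{x+h\nu\})\setminus K$, because any limit of boundary points visible from $x+h\nu$ shares a supporting hyperplane with $x$. By (3), removing the former sets gives $\psi(x)\ge0$, and adding the latter gives $\psi(x)\le0$. Thus $\psi=0$ on $U$.

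Suppose that $\partial_\nu\psi(x)>0$. For small $h$ we then have $\partial_\nu\psi\ge c>0$ on $C_h$, and $\psi$ vanishes at the outer end of every chord of $C_h$ parallel to $\nu$. Let $S_h$ be the projection of $C_h$ along $\nu$, and let $l$ be the chord length as a function on $S_h$. By Cauchy–Schwarz,

$$-\int_{C_h}\psi\ \ge\ \frac c2\int_{S_h}l^2\ \ge\ \frac{c\,|C_h|^2}{2\,\mathrm{vol}_{d-1}(S_h)} .$$

Since $d\ge2$, the denominator tends to zero. By (3), removing a small cap then increases $G$, a contradiction. ∎

*Proof of Theorem 2.* If $\partial K$ contained no segment, Lemma 7 with $U=\partial K$ would contradict Lemma 6. ∎

## 4 PHI for Long Batches

From now on $\sigma$ is sufficiently small, which by (1) means that $m/n$ is large. The letters $c,C$ denote positive constants. These constants and all error terms are uniform in $\sigma$ and in the choice of the maximizer.

**Lemma 8 (Existence and limit shape).** *For small $\sigma$, the functional $A$ has a maximizer. The maximizers stay in a compact family of convex bodies, and each of their limits as $\sigma\to0$ is a centered ball. For $d=2$ its radius is $R$, and $\lambda\to e^{-R^2/2}$.*

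*Proof.* The unit ball shows that $\sup A\ge c$. Let $S$ be the $\sqrt\sigma$-neighborhood of a body $K$. Using $u_K\le1$, and then Cauchy–Schwarz on $S$ and on its complement, we get

$$A(K)\le C|K|^{-1/2},\qquad A(K)\le\Big(\int_Sg^2\Big)^{1/2}+o(1).$$

So a body with $A(K)\ge c/2$ has bounded volume, has width bounded below in every direction, and meets a fixed ball. Such bodies lie in a compact family, on which $A$ is continuous.

If $K_\sigma\to K$ as $\sigma\to0$, then $A(K_\sigma)\to|K|^{-1/2}\int_Kg$ by dominated convergence. Every limit of maximizers thus maximizes this expression. It is a centered ball, since $g$ is strictly decreasing in $|y|$. For $d=2$ its radius maximizes $(1-e^{-\rho^2/2})/\rho$, which gives $\rho=R$. Finally, $\lambda\to(1-e^{-R^2/2})/R^2=e^{-R^2/2}$. ∎

Fix a maximizer $K$. By Lemma 8 and convexity, every outer normal at $x\in\partial K$ equals $x/|x|+o(1)$.

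**The boundary kernel.** For $x\in K$, the part of $K$ within distance $\sigma$ of $x$ has volume at least $c\sigma^d$. Therefore

$$u(x+\sigma z)\ge ce^{-(|z|+1)^2/2}\ge c'e^{-3|z|^2/5}\qquad(x\in K). \tag{4}$$

The same bound holds for a half-space in place of $K$. For $x,x'\in\partial K$, put

$$J(x,x'):=\tfrac14\int g\,u^{-3/2}\,\varphi_\sigma(y-x)\,\varphi_\sigma(y-x')\,dy .$$

Write $y=x+\sigma z=x'+\sigma z'$. Applying (4) at both points gives $u^{-3/2}\le Ce^{9(|z|^2+|z'|^2)/20}$. Together with $u\le1$, this yields

$$J(x,x')\le C\sigma^{-d}e^{-c|x-x'|^2/\sigma^2},\qquad J(x,x')\ge c\sigma^{-d}\ \text{ if }|x-x'|\le2\sigma. \tag{5}$$

Now differentiate $g/(2\sqrt u)$ in the definition of $\psi$, using $\nabla u(y)=-\int_{\partial K}\varphi_\sigma(y-x')\nu(x')\,dx'$. The term containing $\nabla g$ is bounded by (4). Hence

$$\nabla\psi(x)=\int_{\partial K}J(x,x')\,\nu(x')\,dx'+O(1)\qquad(x\in\partial K). \tag{6}$$

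*Proof of Theorem 3.* Existence is part of Lemma 8. Within a fixed small distance of $x$ we have $\nu(x')\cdot\nu(x)\ge\frac12$. So (5) and (6) give $\partial_\nu\psi\ge c/\sigma-C>0$ on all of $\partial K$. Now apply Lemma 7. ∎

**In Lemmas 9–13 and in Section 6 we take $d=2$.**

**Lemma 9 (The optimum is a polygon).** *The body $K$ is a polygon. For some $c_0>0$, every boundary arc of length $2c_0\sqrt\sigma$ contains at most two vertices.*

*Proof.* After any rotation, the upper boundary of $K$ over $[-\frac12,\frac12]$ is the graph of a concave function $f$ with $|f'|\le1$. Let $\delta=c_1\sqrt\sigma$, and suppose that the measure $f''$ has three support points in $(-\delta,\delta)$.

Restrict $f''$ to three disjoint small intervals around these points. Some non-trivial linear combination of the restrictions has zero mass and zero first moment. It equals $w''$ for a Lipschitz function $w\ne0$ supported in $(-\delta,\delta)$. For small $t$ of either sign, $f+tw$ is concave and so defines a convex body $K_t$.

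Identify boundary points with their abscissae. By (3) and dominated convergence,

$$\lim_{t\to0}\frac{G(K_t)+G(K_{-t})-2G(K)}{t^2}=\int\partial_2\psi\,w^2\,d\xi-\iint J(\xi,\xi')\,w(\xi)w(\xi')\,d\xi\,d\xi' .$$

On the graph, $\nu_2\,dx'=d\xi'$. By (5), the rest of the boundary contributes $O(1)$ to (6). With $L^2$ norms, the limit therefore equals

$$\tfrac12\iint J(\xi,\xi')\,\big(w(\xi)-w(\xi')\big)^2d\xi\,d\xi'+O(\|w\|^2).$$

By (5), this is at least

$$c\sigma^{-2}\int_{\sigma/2}^\sigma\|w(\cdot+h)-w\|^2\,dh-C\|w\|^2 .$$

Applying the shift by $h$ a total of $\lceil4\delta/\sigma\rceil$ times moves $w$ off its own support. Hence $\|w(\cdot+h)-w\|\ge c\,(\sigma/\delta)\|w\|$, and the limit is at least $(c/c_1^2-C)\|w\|^2$.

For small $c_1$ this is positive, which contradicts maximality. So $f''$ has at most two support points in $(-\delta,\delta)$, whatever the rotation. ∎

Let $P_i$ be the vertices in cyclic order, and let $\gamma_i=o(1)$ be their exterior angles.

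**Lemma 10 (Conditions on a side).** *Let $e$ be a side of $K$ with outer normal $\nu$.*

*(a) $\int_e\psi w\le0$ for every concave polynomial $w$ of degree at most two, with equality if $w$ is affine.*

*(b) For $x\in e$,*

$$\psi(x)=g(x)(1-a\sigma\,x\cdot\nu)-\lambda+\omega(x)+O(\sigma^2), \tag{7}$$

*where*

$$0\le\omega(x)\le C\sum_i\gamma_i\,e^{-c|x-P_i|^2/\sigma^2}+C\sigma^2. \tag{8}$$

*If $P_i$ is an endpoint of $e$ and $|x-P_i|\le\sigma$, then also $\omega(x)\ge c\gamma_i$.*

*Proof.* (a) Replace the constraint $x\cdot\nu\le h$ that defines $e$ by $x\cdot\nu\le h+tw$, where $w$ is a function of the coordinate along $e$. For small $t>0$ the new body is convex. By (3), $G$ changes by $t\int_e\psi w+O(t^2)$. If $w$ is affine, the same applies to $-w$.

(b) Let $H\supset K$ be the half-plane whose boundary contains $e$, so that $u_H(x+\sigma z)=\Phi(-z\cdot\nu)$. The function $\Phi'(t)/(2\sqrt{\Phi(-t)})$ is a probability density with survival function $\sqrt{\Phi(-t)}$, and hence with mean $a$. A Taylor expansion of $g$ now gives (7), with

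$$\omega=\varphi_\sigma*\Big[\frac g2\big(u^{-1/2}-u_H^{-1/2}\big)\Big].$$

Since $u\le u_H\le1$, we have

$$\tfrac12(u_H-u)\ \le\ u^{-1/2}-u_H^{-1/2}\ \le\ (u\,u_H)^{-3/4}(u_H-u).$$

Insert $u_H-u=1_{H\setminus K}*\varphi_\sigma$ and argue as for (5), using (4) for $K$ at $x$ and for $H$ at $x'$. This gives

$$\frac c{\sigma^2}\,\big|\{x'\in H\setminus K:|x-x'|\le2\sigma\}\big|\ \le\ \omega(x)\ \le\ \frac C{\sigma^2}\int_{H\setminus K}e^{-c|x-x'|^2/\sigma^2}dx' .$$

Walk away from $x$ along $\partial K$ in either direction. At each vertex $P_i$, take the infinite sector of angle $\gamma_i$ between the old and the new direction of travel. Within distance $\sqrt\sigma$ of $x$, the sectors at nearby vertices cover $H\setminus K$. On such a sector,

$$|x-x'|^2\ge|x-P_i|^2+|P_i-x'|^2 .$$

Integrating over the sectors gives (8), since the region beyond distance $\sqrt\sigma$ contributes $O(e^{-c/\sigma})$. The sector at an endpoint of $e$ lies in $H\setminus K$ up to its boundary, which gives the lower bound. ∎

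Define $r>0$ by $e^{-r^2/2}=\lambda$.

**Lemma 11 (Length scales).** *We have $r=R+O(\sigma)$, and $|x|=r+O(\sigma)$ on $\partial K$. A side of length $l$ has exterior angles at most $C\max(l,\sigma)$ at both ends.*

*Proof.* Regard $q=|x|^2/2$ as a periodic function of arc length. Then $q'=o(1)$, and $q''=1$ on the sides. At $P_i$ the slope $q'$ drops by $(R+o(1))\gamma_i$.

Let $M=\max_{\partial K}|g-\lambda|$. A periodic function with $q''\le1$ satisfies $q'^2\le2(\max q-\min q)$. Hence $\gamma_i\le C\sqrt M$.

Call a side *long* if its length $l$ is at least $c_0\sqrt\sigma$. By (7), (8) and Lemma 9, the mean of $|\psi-(g-\lambda)|$ over a long side is $O(\beta)$, where

$$\beta:=\sigma+\sqrt{\sigma M}.$$

Along any side, $g''=(q'^2-1)g$ lies between $-C$ and $-c$. Parametrize a long side affinely by $t\in[-1,1]$, and take the concave polynomial $w=-\frac{d^2}{dt^2}(1-t^2)^2$. Two integrations by parts show that the mean of $(g-\lambda)w$ is at least $cl^2$. So Lemma 10(a) gives $l^2\le C\beta$.

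On this side, $g-\lambda$ is therefore within $O(\beta)$ of an affine function. The equality case of Lemma 10(a) shows that the affine function is itself $O(\beta)$.

By Lemma 9, every vertex belongs to a long side. On the remaining sides, $g$ is within $O(\sigma)$ of the linear interpolation of its end values. Thus $M\le C(\sigma+\sqrt{\sigma M})$, and so $M\le C\sigma$. This proves $|x|=r+O(\sigma)$ on $\partial K$.

Next, $\int_e\psi=0$ and (7) show that the mean of $\omega$ over any side is $O(\sigma)$. At either end, the lower bound in Lemma 10(b) gives $\gamma_i\min(l,\sigma)/l\le C\sigma$. This is the angle bound.

Finally, $|K|=\pi r^2+O(\sigma)$ and $F(K)=2\pi(1-e^{-r^2/2})+O(\sigma)$. The relation $F(K)=2\lambda|K|$ becomes $e^{r^2/2}-1-r^2=O(\sigma)$. Since $r\to R$ and $R$ is a simple root, $r=R+O(\sigma)$. ∎

## 5 Local Approximation of the Loss

**The boundary profile.** Put $\varepsilon:=\sqrt{a\sigma/r}$. For a convex polygon $Q$ containing the origin, write arc length as $\varepsilon s$. Define the periodic *profile* $v(s)$ by

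$$\tfrac12|x|^2=\tfrac12r^2+\varepsilon^2(v+1-r^2),\qquad x\in\partial Q. \tag{9}$$

Then $v''=1$ on each side, and $v'$ drops at each vertex. If $v$ is bounded, so are $v'$ and the rescaled side lengths.

At the vertex $s_i$ we record

$$Z_i:=\big(v(s_i),\ v'(s_i-),\ v'(s_i+),\ s_{i+1}-s_i\big).$$

The *energy* of $Q$ is the integral over one period

$$E(Q):=\int\big(v^2-v'^2+\tfrac54\big)\,ds .$$

Consider a side of rescaled length $\ell$ with end values $v_1,v_2$. Its mean slope is $b=(v_2-v_1)/\ell$, and its mean height is $\bar v=\frac12(v_1+v_2)-\ell^2/12$. By direct integration, its energy is

$$\ell\,\Big[\bar v^2+b^2\Big(\frac{\ell^2}{12}-1\Big)+\frac{(\ell^2-30)^2}{720}\Big]. \tag{10}$$

**Regular polygon example.** A centered regular polygon has $b=0$. Then (10) vanishes exactly when $\bar v=0$ and $\ell=\ell_*:=\sqrt{30}$. The corresponding profile $v_*$ has period $\ell_*$, with

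$$v_*(s)=\tfrac12s^2-\tfrac54\quad(|s|\le\ell_*/2),\qquad Z_*=\big(\tfrac52,\ \tfrac12\ell_*,\ -\tfrac12\ell_*,\ \ell_*\big).$$

Short sloping sides can have negative energy, so (10) alone does not show that $v_*$ is optimal. ♦

Fix a large constant $C_0$. Call $Q$ *admissible* if $|v|\le C_0$ and all its sides have Euclidean length at least $\varepsilon^{7/4}$. Below, *smooth* means that the derivatives of each order are bounded uniformly in $\sigma$.

**Lemma 12 (Expansion).** *There are a number $G_0$ and a smooth function $\mathcal R$ with $\mathcal R(Z_*)=0$, both independent of $Q$, such that every admissible $Q$ satisfies*

$$G(Q)=G_0-\frac{\lambda\varepsilon^5}{2r}\Big[E(Q)+\varepsilon\sum_i\mathcal R(Z_i)+\mathcal T(Q)\Big],\qquad|\mathcal T(Q)|\le e^{-c/\sqrt\varepsilon}. \tag{11}$$

*Proof.* **The corner function.** Let $W$ be a wedge with apex $0$ and exterior angle $\gamma\in[0,1]$, symmetric about the vertical axis and opening downwards. Let $t_\pm$ be the unit directions of its sides and $\nu_\pm$ their outer normals. Put

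$$\Xi_\gamma(z):=\sqrt{(1_W*\varphi_1)(z)}-1_W(z)-\sum_\pm\chi(z\cdot\nu_\pm)\,1_{\{z\cdot t_\pm>0\}} .$$

Then $\Xi_0=0$ almost everywhere. In the disc of radius $|z|/2$ around $z$, the wedge agrees with a half-plane, the plane or the empty set. Since $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$ and $\chi$ has Gaussian tails,

$$|\Xi_\gamma(z)|\le Ce^{-c|z|^2}.$$

We claim that

$$V(\gamma,P,\sigma):=\int\Xi_\gamma(z)\,g(P+\sigma z)\,dz$$

is smooth up to $\gamma=0$ and $\sigma=0$. The rays $t_\pm,\pm\nu_+,\pm\nu_-$ cut the plane into six sectors. Map each to a fixed sector by an affine change of the polar angle. In the new variables, $\Xi_\gamma$ is infinitely differentiable in $\gamma$.

Its derivatives grow at most polynomially in $|z|$. Indeed, up to polynomial factors, $e^{-\mathrm{dist}(z,W)^2/2}$ bounds $1_W*\varphi_1$ from below and bounds its derivatives from above, and the same holds for half-planes. The Landau–Kolmogorov interpolation inequality in $\gamma$ then transfers the Gaussian decay of $\Xi_\gamma$ to each derivative. We may therefore differentiate under the integral sign, which proves the claim. In particular $V/\gamma$ is smooth.

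**The decomposition.** To each side of $Q$ attach the function $\chi(t/\sigma)$ on the strip perpendicular to that side, where $t$ is the signed outward distance from the side. To each vertex attach a copy of $\Xi_{\gamma_i}$, rotated into place and scaled by $\sigma$. We claim that the sum of these functions equals $\sqrt{u_Q}-1_Q$ up to a uniform error $e^{-c/\sqrt\varepsilon}$.

To see this, take the disc of radius $\delta=\varepsilon^{7/4}/10$ around a point. It meets no side, one side, or two adjacent sides. Inside it, $Q$ agrees with the plane, the empty set, a half-plane or a wedge, and for these the identity is exact. Everything outside the disc contributes at most $e^{-c\delta^2/\sigma^2}$, and $\delta^2/\sigma^2\ge c/\sqrt\varepsilon$.

We now integrate the decomposition against $g$. The error gives $\mathcal T$.

**Area and side terms.** Let $\vartheta$ be the polar angle, and put $\tilde v=v+1-r^2$. On a side, $h=x\cdot\nu$ satisfies $h^2=|x|^2-\varepsilon^2v'^2$. Hence

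$$\varepsilon\,\frac{ds}{d\vartheta}=\frac{|x|^2}h=r+\frac{\varepsilon^2}r\big(\tilde v+\tfrac12v'^2\big)+O(\varepsilon^4).$$

Per unit of $\vartheta$, the term $\int_Q(g-\lambda)$ contributes

$$\int_0^{|x|^2/2}(e^{-q}-\lambda)\,dq=\text{const}-\tfrac12\lambda\varepsilon^4\tilde v^2+O(\varepsilon^6).$$

Using $a\sigma=r\varepsilon^2$ and $g(x)=\lambda e^{-\varepsilon^2\tilde v}$, the strips contribute

$$\frac{|x|^2}h\,\sigma g(x)\int\chi(t)\,e^{-\sigma th-\sigma^2t^2/2}dt=\text{const}+\lambda\varepsilon^4\big[(1-r^2)\tilde v+\tfrac12v'^2\big]+O(\varepsilon^6).$$

The sum of the two is

$$\text{const}-\tfrac12\lambda\varepsilon^4\big(v^2-v'^2+\tfrac54\big)+O(\varepsilon^6).$$

The constants do not depend on $Q$. Each error is a Taylor remainder, so it equals the stated power of $\varepsilon$ times a smooth function of $(v,v')$. Integration over $\vartheta\in[0,2\pi]$ thus gives a constant, the term $-\lambda\varepsilon^5E(Q)/2r$, and for each side $\varepsilon^7$ times a smooth function of $Z_i$.

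**Corner terms.** Vertex $i$ contributes $\sigma^2V(\gamma_i,P,\sigma)$, where $P$ is its position in the frame of the wedge. The angles between the vertex vector and its two normals are $\arcsin(\varepsilon v'(s_i\pm)/|P|)$. So $\gamma_i/\varepsilon$ and $(P-(0,r))/\varepsilon$ are smooth functions of $Z_i$.

The contribution is therefore $\text{const}\cdot\gamma_i$ plus $\varepsilon^6$ times a smooth function of $Z_i$. Since $\sum_i\gamma_i=2\pi$, we obtain (11).

**Normalization.** Let $\varepsilon\alpha_i/r$ be the angle that side $i$ subtends at the origin. Then $\alpha_i=s_{i+1}-s_i+O(\varepsilon^2)$ is a smooth function of $Z_i$, and $\sum_i\alpha_i$ does not depend on $Q$. Subtracting a bounded multiple of this function from $\mathcal R$ makes $\mathcal R(Z_*)=0$. ∎

We return to the maximizer $K$. Its profile is bounded by Lemma 11, and it has $O(1/\varepsilon)$ vertices by Lemma 9. We do not yet know that it is admissible.

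**Lemma 13 (Rigidity).** *The maximizer satisfies $\sum_i|Z_i-Z_*|^2\le C\,E(K)$.*

*Proof.* **Runs have non-negative energy.** Cut the profile at its local extrema into monotone *runs*. Since $v'$ drops at vertices, every local minimum lies inside a side and has $v'=0$.

Parametrize a run by $s\in[0,T]$, starting at its minimum $v_0$. Then $v'^2-2v$ is non-increasing. So $\xi:=\sqrt{2(v-v_0)}$ satisfies $0\le\xi'\le1$, and $v'=\xi\xi'$. With $\tau=\xi(T)\le T$, the energy of the run obeys

$$\begin{aligned}E_{\rm run}&\ \ge\ \int_0^T\big(v^2-\xi^2+\tfrac54\big)\xi'\,ds+\tfrac54\int_0^T(1-\xi')\,ds\\ &\ =\ \tau\Big[\Big(v_0+\frac{\tau^2}6\Big)^2+\frac{(\tau^2-15/2)^2}{45}\Big]+\tfrac54(T-\tau)\ \ge\ 0 .\end{aligned} \tag{12}$$

**Small energy fixes the pattern.** Call a run *near* $i$ if it meets $[s_i-20,s_i+20]$. We claim that there is a $\delta_0>0$ with the following property for small $\sigma$: if the runs near $i$ have total energy at most $\delta_0$, then $Z_{i-1},Z_i,Z_{i+1}$ are all within distance $1$ of $Z_*$.

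Otherwise, take a sequence of counterexamples in which $\sigma$ and the total energy tend to zero, and put $s_i=0$. By Lemma 9, the numbers of vertices and runs in the window are bounded. Pass to a subsequence along which their positions converge.

By (12), each run either shrinks to a point, or has $T,\tau\to\ell_*/2$ and $v_0\to-\frac54$. In the second case it converges to half a period of $v_*$. The profiles are uniformly Lipschitz, so they converge uniformly on the window to a translate of $v_*$.

Let $j_k$ be the drop of $v'$ at $s_k$. It is comparable to $\gamma_k/\varepsilon$. The measures $\sum_kj_k\delta_{s_k}=1-v''$ converge weakly inside the window, and the limit has mass $\ell_*$ at each corner of the limit profile. Each corner is thus a limit of one or two vertices. Two vertices would bound a side of length $o(\varepsilon)$, and by Lemma 11 both of their drops would tend to zero. So exactly one vertex converges to each corner.

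Suppose that another vertex converges to a point strictly between two consecutive corners. Let $w$ be the hat function with peak $1$ at this vertex and with feet at the two vertices that converge to those corners. It is affine on every side, so $\int\psi w\,ds=0$ by Lemma 10(a). By (7) and (9),

$$\psi=-\lambda\varepsilon^2(1+v)+\omega+O(\varepsilon^4).$$

By (8),

$$0\le\varepsilon^{-2}\int\omega w\,ds\le C\sum_kj_k\,w(s_k)+O(\varepsilon)\longrightarrow0 .$$

In the limit, $\int(1+v_*)w\,ds=0$ for a hat function $w$ on $[-\ell_*/2,\ell_*/2]$. But on this interval

$$1+v_*=-\zeta'',\qquad\zeta(s)=\tfrac1{24}\big(\tfrac{15}2-s^2\big)\big(\tfrac92+s^2\big),$$

and $\zeta$ vanishes at the ends and is positive inside. Integrating by parts twice, $\int(1+v_*)w$ is a positive multiple of the value of $\zeta$ at the peak. This is a contradiction.

So the vertices in $[-15,15]$ correspond one to one to the corners there. The profile is a parabola with $v''=1$ between them. Hence $Z_{i-1},Z_i,Z_{i+1}\to Z_*$, which proves the claim.

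**Summation.** If the runs near $i$ have total energy at most $\delta_0$, then each of the two sides at $s_i$ consists of two runs with $T=\tau\ge1$. Their values of $\tau$ and $v_0$ determine $Z_i$ smoothly, so (12) bounds $|Z_i-Z_*|^2$ by a constant times their energy. In the other case we use that $Z_i$ is bounded. In both cases,

$$|Z_i-Z_*|^2\le C\sum_{\text{runs near }i}\min(1,E_{\rm run}).$$

A run is near at most $C(1+T)$ vertices. Since $\tau$ is bounded, (12) gives $T\le C(1+E_{\rm run})$. Summing over $i$ and using $(1+x)\min(1,x)\le2x$ proves the lemma. ∎

## 6 The Regular Polygon

*Proof of Theorem 4.* **All sides are nearly equal.** Write $E=E(K)$, and let $k$ be the number of sides of $K$ shorter than $\varepsilon^{7/4}$. By Lemma 13, $k\le CE$. By Lemmas 9 and 11, such a side has long neighbors and exterior angles $O(\varepsilon^{7/4})$.

Remove each of these sides by extending its two neighbors until they meet. Each removal adds a triangle of area $O(\varepsilon^{21/4})$, and the resulting polygon $K'\supseteq K$ is admissible. Since $F$ is increasing under inclusion,

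$$G(K')\ge G(K)-Ck\varepsilon^{21/4}.$$

Each removal changes the boundary over a rescaled length $O(\varepsilon^{3/4})$, so $E(K')=E+O(k\varepsilon^{3/4})$. It also changes only boundedly many of the $Z_i$. Cauchy–Schwarz and Lemma 13 therefore give

$$\varepsilon\sum_i|\mathcal R(Z_i(K'))|\le C\varepsilon\sum_i|Z_i(K)-Z_*|+C\varepsilon k\le C\sqrt{\varepsilon E}+C\varepsilon k .$$

Now compare with the centered regular polygon $Q$ that has $\lfloor2\pi r/(\varepsilon\ell_*)\rfloor$ sides and $v=\frac52$ at its vertices. It has $Z_i=Z_*+O(\varepsilon)$. By (10), its bracket in (11) is $O(\varepsilon)$. Since $G(K)\ge G(Q)$, applying (11) to $K'$ and $Q$ yields

$$E\le C\varepsilon+C\sqrt{\varepsilon E}+C\varepsilon^{1/4}E .$$

Hence $E\le C\varepsilon$. It follows that $k=0$ and

$$\sum_i|Z_i-Z_*|^2\le C\varepsilon. \tag{13}$$

**All sides are exactly equal.** Let $N$ be the number of sides of $K$. Describe an $N$-gon, up to rotation, by its vertex values $v_i=v(s_i)$ and the rescaled central angles $\alpha_i$ from Lemma 12. Consider the convex set

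$$\mathcal B_\eta:=\Big\{(v_i,\alpha_i)_{i\le N}:\ |v_i-\tfrac52|\le\eta,\ \ |\alpha_i-\ell_*|\le\eta,\ \ \sum_i\alpha_i=\frac{2\pi r}\varepsilon\Big\}.$$

For a small fixed $\eta$, all points of $\mathcal B_{2\eta}$ describe convex admissible polygons, because the drops of $v'$ stay close to $\ell_*$. By (13), $K$ lies in $\mathcal B_\eta$. We show that the bracket in (11) is strictly convex on $\mathcal B_\eta$, treating its three terms in turn.

*The energy.* The energy of side $i$ is a smooth function of $(v_i,v_{i+1},\alpha_i,\varepsilon)$. At $\varepsilon=0$ it is (10) with $\ell=\alpha_i$. Since $\ell_*^2/12-1>0$, that function has a non-degenerate minimum at $(\frac52,\frac52,\ell_*)$. For small $\eta$ and $\varepsilon$, the Hessian of $E$ is therefore at least $c$ times the identity.

*The remainder.* Each $Z_i$ depends smoothly on five neighboring coordinates. So the Hessian of $\varepsilon\sum_i\mathcal R(Z_i)$ has operator norm $O(\varepsilon)$.

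*The exponentially small term.* With $\Delta$ the standard triangle, we can write

$$u_Q(y)=\sum_i\det(P_i,P_{i+1})\int_\Delta\varphi_\sigma(y-t_1P_i-t_2P_{i+1})\,dt .$$

The determinants are at least $c\varepsilon$. Along any unit direction in $\mathcal B_{2\eta}$, the first three derivatives of $u_Q$ are thus bounded by $\varepsilon^{-C}(1+|y|)^3u_Q$. So the third derivatives of $G$, and by (11) those of $\mathcal T$, are at most $\varepsilon^{-C_1}$ for some constant $C_1$. Take a second difference of $\mathcal T$ with step $\varepsilon^{C_1+1}$ and use $|\mathcal T|\le e^{-c/\sqrt\varepsilon}$. This shows that the Hessian of $\mathcal T$ is $O(\varepsilon)$ on $\mathcal B_\eta$.

Thus $G$ is strictly concave on $\mathcal B_\eta$ and has only one maximizer there. Both $G$ and $\mathcal B_\eta$ are invariant under a cyclic shift of the indices. Hence all $v_i$ are equal and all $\alpha_i$ are equal. That is, $K$ is a regular polygon centered at the origin.

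**The number of sides.** All $Z_i$ now coincide, and $N\ge c/\varepsilon$. So (13) gives $\alpha_i=\ell_*+O(\varepsilon)$. With $\varepsilon^2=a\sigma/r$ and $r=R+O(\sigma)$,

$$N=\frac{2\pi r}{\varepsilon\sqrt{30}}+O(1)=\kappa\,\sigma^{-1/2}+O(1).$$

By Lemma 11, the circumradius of $\Theta=LK$ is $L(R+O(\sigma))$. Inserting (1) and the two values of $L$ gives the table. ∎

## 7 Discussion

**Summary.** For a Gaussian mean with flat prior, Hellinger PHI over convex bodies never selects an ellipsoid at a finite horizon in dimension $d\ge2$. In the plane, for large $m/n$, it selects a regular polygon. The number of sides grows like $(m/n)^{1/4}$, so the disc of [Hut08] is approached through polygons. These stay within $O(m^{-1/2})$ of the disc. The result concerns the structure of the optimum, and we do not claim a large practical gain.

**Outlook.** The threshold on $m/n$ and the $O(1)$ term in Theorem 4 are not made explicit. Below the threshold we have only Theorem 2, and we have not proved there that a best hypothesis exists.

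We conjecture that the planar optimum is a regular polygon for all $m$ and $n$. The example in Section 2 suggests that for $\mathrm{Loss}$ and $n\gg m$ it is a pentagon. For $d\ge3$, Theorem 3 leaves open whether the optimum is a polytope. Other distances and non-Gaussian posteriors also remain to be studied.

**Conclusion.** The contour of the posterior determines the size of the best convex hypothesis at long horizons. In the planar Gaussian model, its exact shape also depends on how many observations it has to predict.
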